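# Sharp Causal Bounds Can Require Confounders with $p/\log p$ Children

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many observed variables a single latent confounder must influence before a class of causal models can reproduce sharp causal bounds. We consider $p$ discrete variables, each of which leaves a reference value with probability $O(1/p)$. For the sum of the $p$ interventional probabilities known as net risks, the threshold has order $p/\log p$. Confounders with $o(p/\log p)$ children asymptotically give the same lower bound as no confounding at all, whatever their number and cardinality. Confounders with $O(p/\log p)$ children reach the assumption-free bound to any fixed accuracy. For a single joint effect $P(\mathbf y_{\mathbf x})$, we construct data whose identified set contains $[\varepsilon,1-\varepsilon]$, while confounders with at most $c_\varepsilon\log p$ children keep the effect below $\varepsilon$. Consequently, no prior with one latent variable per bidirected edge gives a universal method for partial identification. The main tool is a local lemma that allows every pair of events to be dependent.

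## 1. Introduction

A causal bound is only as general as the class of models over which it is computed. With no structural knowledge, that class should contain every structural causal model (SCM) that agrees with the data. This leads to the classical bounds of Manski (1990) and, for competing risks, Peterson (1976).

Bellot and Dhir (2026) propose to obtain such bounds from a pretrained network. Their prior draws a semi-Markov diagram with independent directed and bidirected edges, and gives its latent variables the cardinalities of Zhang et al. (2022). They argue that this prior has full support, so that the limiting posterior recovers the identified set of every counterfactual query.

These cardinalities suffice once the children of each latent variable are fixed. The number of children is a separate resource, and a latent variable attached to a bidirected edge has only two. Such restrictions are known to affect which observational distributions a given diagram can produce (Steudel and Ay, 2015; Evans, 2016). When the diagram is free, however, every distribution can be produced without any confounding. The question is then which *bounds* can be reached.

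In this paper we find the order of the required number of children, $p/\log p$, for the total net risk of $p$ rare events. We prove a lower bound for all diagrams and latent domains, and give a matching construction. We also show that confounders with few children can miss almost the whole identified set of a single joint effect. The lower bounds rest on a new inequality for rare events, obtained by following Shearer's independence polynomial along a martingale while the dependency graph grows.

### 1.1 Preliminaries

The observed variables $\mathbf V=(V_1,\dots,V_p)$, $p\ge3$, have finite domains with at least two values each. An SCM $M$ is acyclic and has finitely many independent latent variables with arbitrary domains. Its observational distribution is $P_M$. Logarithms are natural.

**Definition 1 (Arity).** The *arity* of an SCM is the largest number of children of a latent variable. We write $\mathbb M_r$ for the SCMs of arity at most $r$, over all diagrams.

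Thus $\mathbb M_1$ contains the unconfounded models, $\mathbb M_2$ those with one latent variable per bidirected edge, and $\mathbb M_p$ all models. For a query $Q$, put
$$\mathcal I_r(Q;P)=\{Q(M):M\in\mathbb M_r,\ P_M=P\}.$$
The true identified set is $\mathcal I_p(Q;P)$.

Fix a reference configuration $\mathbf v$, and let
$$q=P(\mathbf v),\qquad h=\max_i P(V_i\ne v_i).$$
The *failure* $E_i$ is the event that $V_i\ne v_i$ when all other variables are set to their reference values. Its probability $e_i$ is the *net risk* of $V_i$, that is, its risk once the competing events are eliminated. We study two queries.

**Definition 2 (Queries).** The *total net risk* is
$$R(M)=\sum_{i=1}^p e_i=\sum_{i=1}^p P_M\big(V_i\ne v_i\mid do(\mathbf v_{-i})\big).$$
For a partition of $\mathbf V$ into nonempty sets $\mathbf X,\mathbf Y$, with $\mathbf v=(\mathbf x,\mathbf y)$, the *joint effect* is $\Psi(M)=P_M(\mathbf y_{\mathbf x})$.

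Over all SCMs, the classical bounds are
$$\min\mathcal I_p(R;P)=1-q,\qquad \mathcal I_p(\Psi;P)=[\,q,\ u\,],\quad u:=1-P(\mathbf x)+q. \tag{1}$$
Appendix B recalls why they are sharp. We write $\ell_r(P)=\inf\mathcal I_r(R;P)$.

## 2. Bounds under Limited Confounding

### 2.1 A Local Lemma for Read-$r$ Families

A family of events is *read-$r$* if each event is determined by a subset of some independent variables, and each variable belongs to at most $r$ of these subsets. The failures of a model in $\mathbb M_r$ form such a family.

Even for $r=2$, every pair of events may be dependent. The Lovász local lemma then gives no more than the union bound. The next result shows that rare events are nevertheless almost as easy to avoid as independent ones.

**Theorem 1 (Local Lemma).** *Let $E_1,\dots,E_n$ be a read-$r$ family with probabilities $e_1,\dots,e_n$. Then*
$$\Pr(\text{no }E_i\text{ occurs})\ \ge\ \prod_i(1-e_i)\ -\ 14(r-1)\Big(\max_i e_i\Big)\sum_i e_i\log\frac1{e_i}.$$

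All proofs are in Appendix B. For probabilities of order $1/n$, the error is $O(r\log n/n)$. The construction behind Theorem 3 shows that the range $r=o(n/\log n)$, in which this error vanishes, is optimal up to constants.

### 2.2 The Threshold

An unconfounded model has total net risk at most $\log(1/q)$. Confounding can reduce this towards $1-q$, but only by making the failures nearly mutually exclusive. Theorem 1 limits that possibility.

**Theorem 2 (Lower Bound).** *For every $P$ with $q>0$ and every $r\ge1$,*
$$q\ \le\ e^{-\ell_r(P)}\ \le\ q+8\log(e/q)\sqrt{rh\log p}.$$

The converse holds for every distribution with $q>0$, and the constructed model reproduces that distribution exactly.

**Theorem 3 (Construction).** *Let $q>0$, $\varepsilon\in(0,1)$ and*
$$r\ \ge\ 60\log\!\Big(\frac e{\varepsilon q}\Big)\frac p{\log p}.$$
*For every partition $\mathbf X,\mathbf Y$ there is $M\in\mathbb M_r$ with $P_M=P$, $R(M)\le1-q+\varepsilon$ and $\Psi(M)\ge u-\varepsilon$.*

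Together these give our main result.

**Corollary 1 (Threshold).** *Let $p\to\infty$ along distributions with a fixed $q\in(0,1)$ and $h=O(1/p)$. Then*
$$\ell_r(P)\ \longrightarrow\ \begin{cases}\log(1/q)&\text{if } r\log p/p\to0,\\ 1-q&\text{if } r\log p/p\to\infty.\end{cases}$$

No independence among the observed variables is assumed. The ratio of the two limits is unbounded as $q$ decreases.

### 2.3 Joint Effects

The total net risk is a sum of $p$ probabilities. The same inequality also constrains a single probability of the form considered by Bellot and Dhir.

**Theorem 4 (Collapse).** *Fix $\varepsilon\in(0,1/2)$. For every sufficiently large even $p$ there is a strictly positive distribution $P$ on $p$ binary variables, with $|\mathbf X|=|\mathbf Y|$, such that*
$$\mathcal I_p(\Psi;P)\supseteq[\varepsilon,1-\varepsilon],\qquad \mathcal I_r(\Psi;P)\subseteq[0,\varepsilon)\quad\text{for all } r\le\frac{\log p}{6\log(e/\varepsilon)}.$$

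A simpler argument rules out exact attainment over a much longer range of $r$.

**Proposition 1 (Non-attainment).** *Let $P$ be strictly positive and let $a=\min_iP(V_i\ne v_i,\mathbf V_{-i}=\mathbf v_{-i})$. If $u\in\mathcal I_r(\Psi;P)$, then*
$$r-1\ \ge\ \frac{|\mathbf X||\mathbf Y|\log4}{p\log(1/a)}.$$

## 3. What can a posterior reach?

A perfectly trained prior-data fitted network returns the Bayesian posterior of the query. The preceding results restrict that posterior, however the prior distributes its mass.

**Corollary 2 (Posterior Limit).** *Let $\Pi$ be a prior on $\mathbb M_r$, and let $P$ lie in the support of the induced law of $P_M$. Let $\mathcal D_n$ be an i.i.d. sample from $P$, and let $Q\in\{R,\Psi\}$. The set $\mathcal I_r(Q;P)$ is compact. Almost surely, every weak limit of $\Pi(Q\mid\mathcal D_n)$ is supported on it.*

Bellot and Dhir do not spell out how latent variables are attached to a sampled diagram. There are three natural choices.

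- **One per bidirected edge.** This is the usual reading of a semi-Markov diagram, and the convention for bidirected edges in Bellot (2026). The prior is then supported on $\mathbb M_2$. On the data of Theorem 4, the limiting posterior lies in $[0,\varepsilon)$ although the true effect may be $1-\varepsilon$. Their full-support and universality claims fail under this reading, and no change of edge probabilities, cardinalities or Dirichlet parameters restores them.
- **One per bidirected clique.** If $q_B$ is the probability of a bidirected edge, then arity above $r$ has prior probability at most $\binom p{r+1}q_B^{r(r+1)/2}$. For fixed $q_B<1$ and $r$ of order $p/\log p$, this is $\exp(-\Omega(p^2/\log^2p))$. The models needed in Corollary 1 are in the support, but are this rare in pretraining.
- **One per confounded component.** The arity is then unrestricted, and our lower bounds do not apply. The resulting models need not respect the missing bidirected edges of the sampled diagram.

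## 4. Examples

Take independent binary variables with $P(V_i=v_i)=q^{1/p}$ and $q=0.01$. The sharp lower bound on the total net risk is $0.99$. As $p$ grows, the lower bound over models of arity $o(p/\log p)$ tends to $\log100\approx4.61$.

Next take independent binary variables with $P(V_i\ne v_i)=1/p$, split equally between $\mathbf X$ and $\mathbf Y$. Here $a\ge1/(ep)$, so attaining Manski's upper bound requires $r-1\ge p/(3\log(ep))$. Pairwise confounding is already insufficient at $p=10$.

## 5. Conclusion

A prior intended to recover assumption-free bounds needs latent variables with many children, as well as many states. For the total net risk of $p$ rare events, order $p/\log p$ children are necessary and sufficient at small fixed accuracy.

For a single joint effect the picture is less complete. Order $p/\log p$ suffices for approximation and can be necessary for exact attainment, but we prove a large gap only up to order $\log p$. We do not know whether a constant gap persists throughout $r=o(p/\log p)$.

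## References

- Balazadeh, V., Kamkari, H., Barath, M., Silva, R., and Krishnan, R. G. (2026). IV-ICL: Bounding causal effects with instrumental variables via in-context learning. arXiv:2605.12924.
- Bellot, A. (2026). A graphical criterion for linear causal bounds. arXiv:2611.33950.
- Bellot, A. and Dhir, A. (2026). Foundation models for partial causal identification. arXiv:2608.20841.
- Benjamini, I., Schramm, O., and Wilson, D. B. (2005). Balanced Boolean functions that can be evaluated so that every input bit is unlikely to be read. *STOC*.
- Chung, F. R. K., Graham, R. L., Frankl, P., and Shearer, J. B. (1986). Some intersection theorems for ordered sets and graphs. *J. Combin. Theory A* 43.
- Evans, R. J. (2016). Graphs for margins of Bayesian networks. *Scand. J. Statist.* 43.
- Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20.
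- Gavinsky, D., Lovett, S., Saks, M., and Srinivasan, S. (2015). A tail bound for read-$k$ families of functions. *Random Struct. Algorithms* 47.
- Kahn, J., Saks, M., and Smyth, C. (2011). The dual BKR inequality and Rudich's conjecture. *Combin. Probab. Comput.* 20.
- Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 49.
- Manski, C. F. (1990). Nonparametric bounds on treatment effects. *Amer. Econ. Rev.* 80.
- Moon, H. R. and Schorfheide, F. (2012). Bayesian and frequentist inference in partially identified models. *Econometrica* 80.
- Peterson, A. V. (1976). Bounds for a joint distribution function with fixed sub-distribution functions: Application to competing risks. *PNAS* 73.
- Rossetto, E. and Antonucci, A. (2026). Partial identification under causal orders by linear programming. arXiv:2608.24427.
- Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* 4.
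- Scott, A. D. and Sokal, A. D. (2005). The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *J. Stat. Phys.* 118.
- Shearer, J. B. (1985). On a problem of Spencer. *Combinatorica* 5.
- Steudel, B. and Ay, N. (2015). Information-theoretic inference of common ancestors. *Entropy* 17.
- Wolfe, E., Spekkens, R. W., and Fritz, T. (2019). The inflation technique for causal inference with latent variables. *J. Causal Inference* 7.
- Zhang, J., Tian, J., and Bareinboim, E. (2022). Partial counterfactual identification from observational and experimental data. *ICML*.

## A. Related Work

Zhang et al. (2022) express sharp bounds for a given latent structure as polynomial programs. Bellot (2026) characterizes when these are linear, for components with at most two latent sources. His examples also show that merging sources can widen the bounds for a given diagram. Rossetto and Antonucci (2026) study bounds under causal orders. Our lower bounds hold over all diagrams of a given arity at once.

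Balazadeh et al. (2026) and Bellot and Dhir (2026) read bounds from amortized posteriors. Moon and Schorfheide (2012) showed that credible sets can lie strictly inside the identified set. The obstruction here concerns the support of the limiting posterior, so raising its credible level does not remove it.

Steudel and Ay (2015) infer common ancestors from observed dependence. Evans (2016) shows that bidirected edges do not describe all latent structures. Wolfe et al. (2019) show that three variables with only pairwise sources cannot be uniformly distributed on the configurations with exactly one 1. These are constraints on observed distributions. In our setting every class $\mathbb M_r$ fits the data exactly.

For read-$r$ families, Finner (1992) and Gavinsky et al. (2015) bound the probability that no event occurs from above. Theorem 1 bounds it from below. The polynomial in its proof is due to Shearer (1985); see also Scott and Sokal (2005). The identity between entropy and martingale energy goes back to Föllmer; see Lehec (2013). Our addition is a dependency graph that grows at stopping times, with the cost of its edges controlled by entropy.

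Kahn et al. (2011) obtain related correlation bounds when events usually have disjoint certificates. Here any two events may share arbitrarily many variables. The cyclic gadget in Theorem 3 is the wrapped butterfly of Benjamini et al. (2005). We add the allocation of its cycles to observed variables and the exact calibration to $P$. Their lower bound weakens with the number of input bits, whereas ours does not depend on the number of latent variables.

## B. Proofs

Besides standard Itô calculus, we use four published results.

- **Finner's inequality** (Finner, 1992). A read-$r$ family $(F_i)$ satisfies $\Pr(\bigcap_iF_i)\le\prod_i\Pr(F_i)^{1/r}$.
- **Shearer's entropy lemma** (Chung et al., 1986; see Gavinsky et al., 2015). Let $\mu$ be a product measure on a finite space, and let each coordinate lie in at most $k$ of the sets $S_j$. Then the marginals of any probability measure $\nu$ satisfy $\sum_j\mathrm{KL}(\nu_{S_j}\|\mu_{S_j})\le k\,\mathrm{KL}(\nu\|\mu)$.
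- **Canonical SCMs** (Zhang et al., 2022). Fix finite observed domains and a diagram with explicit latent variables. Every SCM with this diagram has the same counterfactual distributions as one whose latent variables have fixed finite cardinalities.
- **Posterior consistency** (Schwartz, 1965). For i.i.d. data on a finite space, the posterior concentrates almost surely at the true distribution whenever that distribution is in the support of the prior.

For a set $A$ of indices, write $R_A=\sum_{i\in A}e_i$. Finner's inequality gives
$$\Pr(\text{no failure in }A)\le e^{-R_A/r}. \tag{2}$$

**Lemma 1 (Failures).** *For an ordering of the variables, put $a_i=P(\mathbf V_{<i}=\mathbf v_{<i},V_i\ne v_i)$. If $M\in\mathbb M_r$ has this topological order and $P_M=P$, then its failures are read-$r$ and satisfy*
$$\Pr\Big(E_i\setminus\bigcup_{k<i}E_k\Big)=a_i\quad\text{for all }i. \tag{3}$$
*Moreover, $\Psi(M)=\Pr(\text{no failure in }\mathbf Y)$. Conversely, every read-$r$ family satisfying (3) is the family of failures of such a model.*

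*Proof.* The event $E_i$ depends only on the latent parents of $V_i$. By induction along the order, the first variable to leave its reference value is the first to fail. This gives (3). The same induction under $do(\mathbf x)$ gives the formula for $\Psi$.

For the converse, define $V_i$ using fresh private noise.

- If $\mathbf V_{<i}=\mathbf v_{<i}$ and $E_i$ does not occur, set $V_i=v_i$.
- If $\mathbf V_{<i}=\mathbf v_{<i}$ and $E_i$ occurs, draw from $P(V_i\mid\mathbf v_{<i},V_i\ne v_i)$.
- Otherwise draw from $P(V_i\mid\mathbf V_{<i})$.

Replace undefined conditionals by any value other than $v_i$. By (3), the position of the first deviation has the right law. Given that position, the remaining values have the right conditional law. ∎

Note that $\sum_ia_i=1-q$, $a_i\le e_i$ and $a_i\le h$. To see that (1) is sharp, put $\mathbf X$ first and use one latent variable to make the $E_i$ disjoint. This gives $R=1-q$ and $\Psi=u$. Enlarging one failure in $\mathbf Y$ by a variable portion of the failures in $\mathbf X$ preserves (3) and gives every value of $\Psi$ down to $q$.

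**Theorem 1 restated.** *Put $e_*=\max_ie_i$ and $H=\sum_ie_i\log(1/e_i)$. A read-$r$ family satisfies $\Pr(\text{no }E_i)\ge\prod_i(1-e_i)-14(r-1)e_*H$.*

*Proof.* Let $E_i$ be determined by the independent variables $(U_t)_{t\in S_i}$, where $S_i\subseteq\{1,\dots,d\}$. By approximation we may assume that each $U_t$ takes finitely many values. We may also assume $0<e_i<1$.

*Step 1: reveal the variables continuously.* Realize $U_t$ as a function of $W_t-W_{t-1}$, where $W$ is a Brownian motion on $[0,d]$ with filtration $(\mathcal F_s)$. Put $T_i=\bigcup_{t\in S_i}(t-1,t]$. By *the noise on* a set of times we mean the increments of $W$ within it. Martingale representation gives
$$\alpha_i(s):=\Pr(E_i\mid\mathcal F_s)=e_i+\int_0^s\theta_i\,dW.$$
Both $\alpha_i(s)$ and $\theta_i(s)$ depend only on the noise on $T_i\cap[0,s]$. Also, $\theta_i$ vanishes outside $T_i$ and after $\alpha_i$ reaches zero. We read $0/0$ as $0$.

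Apply Itô's formula to $(\alpha_i+\delta)\log(\alpha_i+\delta)$ and let $\delta\downarrow0$. Since $\alpha_i(d)\in\{0,1\}$, this yields
$$\mathbb E\int_{T_i}\frac{\theta_i^2}{\alpha_i}\,ds=2e_i\log\frac1{e_i}. \tag{4}$$

*Step 2: a stopping time for each pair.* For $i\ne j$, define the continuous martingale
$$\beta_{ij}(s)=\Pr\big(E_i\mid\text{noise on }T_i\cap T_j\cap[0,s]\big).$$
Let $\sigma_{ij}$ be the first time at which $\beta_{ij}=2e_i$ or $\beta_{ji}=2e_j$, and let $\sigma_{ij}=\infty$ if there is no such time. It is determined by the noise on $T_i\cap T_j$. We claim that
$$\sum_{i<j}\mathbb E\int_0^{\sigma_{ij}\wedge d}|\theta_i\theta_j|\,ds\ \le\ 2(r-1)e_*H, \tag{5}$$
$$\sum_{i<j}\mathbb E\big[\alpha_i(\sigma_{ij})\alpha_j(\sigma_{ij});\ \sigma_{ij}\le d\big]\ \le\ 12(r-1)e_*H. \tag{6}$$

For (5), the integrand vanishes outside $T_i\cap T_j$, and
$$|\theta_i\theta_j|\le\tfrac12\Big(\alpha_j\frac{\theta_i^2}{\alpha_i}+\alpha_i\frac{\theta_j^2}{\alpha_j}\Big).$$
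Fix $s$ and condition on the noise on $T_i$. This determines $\theta_i^2/\alpha_i$ and the event $\{s<\sigma_{ij}\}$. The conditional mean of $\alpha_j(s)$ is $\beta_{ji}(s)$, which is at most $2e_j$ on that event. The second term is symmetric. Hence the left side of (5) is at most
$$\sum_i\sum_{j\ne i}e_j\,\mathbb E\int_{T_i\cap T_j}\frac{\theta_i^2}{\alpha_i}\,ds.$$
Each time in $T_i$ belongs to at most $r-1$ other sets $T_j$, so (4) gives (5).

For (6), condition on the noise on $T_i\cap T_j$. The processes $\alpha_i$ and $\alpha_j$ become independent, with means $\beta_{ij}$ and $\beta_{ji}$, and $\sigma_{ij}$ becomes constant. The term for $\{i,j\}$ is therefore at most $4e_ie_j\Pr(\sigma_{ij}\le d)$.

Let $D_{ij}$ be the relative entropy of the law of $U_{S_i\cap S_j}$ given $E_i$, with respect to its unconditional law. Then $D_{ij}=\mathbb E\,\psi(\beta_{ij}(d)/e_i)$, where $\psi(x)=x\log x-x+1$ is convex and nonnegative. Since $\psi(2)>1/3$, optional stopping shows that $\beta_{ij}$ reaches $2e_i$ with probability at most $3D_{ij}$. So the left side of (6) is at most $12\sum_i\sum_{j\ne i}e_ie_jD_{ij}$. Shearer's entropy lemma gives
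$$\sum_{j\ne i}D_{ij}\le(r-1)\log(1/e_i), \tag{7}$$
and (6) follows.

*Step 3: the potential.* For a graph $\Gamma$ on $[n]$, a point $x\in[0,1]^n$ and $A\subseteq[n]$, put
$$Z_\Gamma(A)=\sum_{\substack{I\subseteq A\\ I\text{ independent in }\Gamma}}\ \prod_{i\in I}(-x_i),\qquad \Phi(\Gamma,x)=\max\Big\{0,\ \min_AZ_\Gamma(A)\Big\}.$$
Then $\Phi$ is continuous in $x$ and lies in $[0,1]$. Write $N_i$ for the set consisting of $i$ and its neighbours. For $i\in A$,
$$Z_\Gamma(A)=Z_\Gamma(A\setminus\{i\})-x_iZ_\Gamma(A\setminus N_i).$$

Suppose that $\Phi(\Gamma,x)>0$. The recursion shows that $Z_\Gamma(A)$ decreases as $A$ grows. Thus every $Z_\Gamma(A)$ lies in $(0,1]$, and $\Phi=Z_\Gamma([n])$. Differentiating gives
$$|\partial_i\Phi|\le1,\qquad \partial_i\partial_j\Phi=\begin{cases}0&\text{if }i=j\text{ or }ij\in\Gamma,\\ Z_\Gamma\big([n]\setminus(N_i\cup N_j)\big)\in(0,1]&\text{otherwise.}\end{cases} \tag{8}$$
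Adding a new edge $ij$ subtracts $x_ix_jZ_\Gamma(A\setminus(N_i\cup N_j))$ from $Z_\Gamma(A)$ if $i,j\in A$, and changes nothing otherwise. Therefore
$$\Phi(\Gamma+ij,x)\ge\Phi(\Gamma,x)-x_ix_j. \tag{9}$$
Inequality (9) holds trivially when $\Phi(\Gamma,x)=0$.

*Step 4: follow the potential.* Let $\Gamma_s$ contain the edges $ij$ with $\sigma_{ij}\le s$. Follow $\Phi(\Gamma_s,\alpha(s))$ until the first time $\tau$ at which it or its left limit is zero, and set it to zero from then on. Call the resulting process $\Phi_s$. The graph $\Gamma_0$ is empty, so $\Phi_0=\prod_i(1-e_i)$.

The graph changes finitely many times. Use Itô's formula and (8) between these times, and use (9) for each added edge. This gives
$$\Phi_d\ \ge\ \Phi_0+\int_0^{\tau\wedge d}\sum_i\partial_i\Phi\,\theta_i\,dW-\sum_{i<j}\int_0^{\sigma_{ij}\wedge d}|\theta_i\theta_j|\,ds-\sum_{i<j:\ \sigma_{ij}\le d}\alpha_i(\sigma_{ij})\alpha_j(\sigma_{ij}).$$
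The stochastic integral has mean zero, since $|\partial_i\Phi|\le1$ and each $\theta_i$ is square integrable. By (5) and (6),
$$\mathbb E\,\Phi_d\ge\Phi_0-14(r-1)e_*H.$$

Finally, $\Phi_d>0$ implies that $Z_{\Gamma_d}(\{i\})=1-\alpha_i(d)>0$ for every $i$, so that no $E_i$ occurs. As $\Phi_d\le1$, we have $\Pr(\text{no }E_i)\ge\mathbb E\,\Phi_d$. ∎

The data bound the probabilities $a_i$, but individual net risks may be large. The next lemma removes those that are.

**Lemma 2.** *Let $M\in\mathbb M_r$ satisfy $P_M=P$, and define $a_i$ by a topological order of $M$. For every set $A$ of indices,*
$$e^{-R_A}\le1-\sum_{i\in A}a_i+8(1+R_A)\sqrt{rh\log p}.$$

*Proof.* The case $h=0$ is trivial. For $\kappa>0$, let $B=\{i\in A:e_i\le\kappa\}$. At most $R_A/\kappa$ indices are removed, so (3) gives
$$\Pr(\text{no failure in }B)\le1-\sum_{i\in B}a_i\le1-\sum_{i\in A}a_i+\frac{hR_A}\kappa.$$
Since $0\le e^{-x}-(1-x)\le x^2/2$, we have $\prod_{i\in B}(1-e_i)\ge e^{-R_A}-\kappa R_A/2$. Since $x\log(1/x)\le x\log p+1/p$, we have $\sum_{i\in B}e_i\log(1/e_i)\le(1+R_A)\log p$. Theorem 1, applied to $B$, now yields
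$$e^{-R_A}\le1-\sum_{i\in A}a_i+(1+R_A)\Big(\frac h\kappa+14r\kappa\log p\Big).$$
Take $\kappa=\sqrt{h/(14r\log p)}$ and use $2\sqrt{14}<8$. ∎

**Theorem 2 restated.** *If $q>0$, then $q\le e^{-\ell_r(P)}\le q+8\log(e/q)\sqrt{rh\log p}$.*

*Proof.* Independent failures with $e_i=P(V_i\ne v_i\mid\mathbf v_{<i})$ satisfy (3). For them, $q=\prod_i(1-e_i)\le e^{-R}$. This proves the first inequality.

For the second, take any $M\in\mathbb M_r$ with $P_M=P$. If $R(M)>\log(1/q)$, then $e^{-R(M)}<q$. Otherwise apply Lemma 2 to the set of all indices, using $1+R(M)\le\log(e/q)$. ∎

**Theorem 3 restated.** *Let $q>0$, $\varepsilon\in(0,1)$ and $\lambda=\log(e/(\varepsilon q))$. If $r\ge60\lambda p/\log p$, some $M\in\mathbb M_r$ has $P_M=P$, $R(M)\le1-q+\varepsilon$ and $\Psi(M)\ge u-\varepsilon$.*

*Proof.* Order $\mathbf X$ before $\mathbf Y$. If $\log_2p<20\lambda$, then $r\ge p$, and the disjoint failures described after Lemma 1 suffice.

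Otherwise let $N=2^b\ge2$ be the largest power of two with $10N\lambda\le\log_2p$. Let $L$ be the least multiple of $2b$ with $L\ge4N\lambda$. Since $2b\le N$, we have $L\le5N\lambda$. Thus $K:=2^L$ satisfies $N\le K\le\sqrt p$.

*Step 1: nearly exclusive events.* Take independent fair bits $\xi_{t,w}$ for $t\in\mathbb Z_L$ and $w\in\{0,1\}^b$. Call a cyclic string $z\in\{0,1\}^{\mathbb Z_L}$ *consistent* if
$$\xi_{t,(z_{t-b},\dots,z_{t-1})}=z_t\quad\text{for all }t.$$
Each string is consistent with probability $1/K$. Each bit is used by exactly $K/N$ strings.

Let $z\ne z'$. If $z\oplus z'$ has a cyclic run of $b$ zeros, then some such run is followed by a one. The two strings then require different values of the same bit, so they cannot both be consistent. If there is no such run, they use disjoint bits and are both consistent with probability $1/K^2$.

A block of $2b$ fair bits contains $b$ consecutive zeros with probability at least $b/(2N)$. Indeed, the events that position $j$ is a one followed by $b$ zeros, for $1\le j\le b$, are disjoint. The fraction $\eta$ of strings with no cyclic run of $b$ zeros therefore satisfies
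$$\eta\le\Big(1-\frac b{2N}\Big)^{L/(2b)}\le e^{-L/(4N)}\le\varepsilon q.$$
By the union bound, each string is the only consistent one with probability at least $(1-\eta)/K$.

*Step 2: allocation.* Divide $[0,1]$ into $K$ equal cells, indexed by the strings. We give the variables disjoint subsets $J_i\subseteq[0,1]$ of lengths $a_i$.

First distribute the variables with $a_i\le1/(2p)$ evenly among the cells. A cell receives at most $2p/K$ of them, so they fit. Then place the other variables one after another in the remaining space, filling one cell at a time. This is possible because $\sum_ia_i\le1$. Fewer than $K$ variables are split between cells. Each cell holds at most $2p/K$ unsplit variables of the second kind, and hence at most $4p/K$ unsplit variables in total.

Take independent variables $\Theta_z$, each uniform on its cell. Let $F_i$ be the event that $\Theta_z\in J_i$ for some consistent $z$. Then
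$$\Pr(F_i)\le a_i,\qquad \Pr(\text{no }F_i)\le1-(1-\eta)(1-q)\le q+\eta.$$
An unsplit variable reads only the bits and the $\Theta_z$ of its own cell. Let the split variables read everything. Each latent variable then has at most
$$\frac{4p}N+K\ \le\ \frac{80\lambda p}{\log_2p}+\sqrt p\ \le\ \frac{60\lambda p}{\log p}$$
children.

*Step 3: exact calibration.* Put $E_i=F_i\cup C_i$, where $C_i$ is an independent private event of probability $c_i$. Choose $c_1,c_2,\dots$ in turn so that (3) holds. This is possible by continuity: the left side of (3) is at most $a_i$ when $c_i=0$, and equals $1-\sum_{k<i}a_k\ge a_i$ when $c_i=1$.

Lemma 1 now gives $M\in\mathbb M_r$ with $P_M=P$. Also $q=\Pr(\text{no }F_i)\prod_i(1-c_i)$, so
$$\sum_ic_i\le\log(1+\eta/q)\le\varepsilon.$$
Since $e_i\le a_i+c_i$, we obtain $R(M)\le1-q+\varepsilon$. Finally,
$$\Psi(M)\ge1-R_{\mathbf Y}\ge1-\big(P(\mathbf x)-q\big)-\varepsilon=u-\varepsilon.\qquad∎$$

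Corollary 1 follows from Theorems 2 and 3, together with the bound $\ell_r(P)\ge1-q$.

**Theorem 4 restated.** *For fixed $\varepsilon\in(0,1/2)$ and large even $p$, some strictly positive binary $P$ has $\mathcal I_p(\Psi;P)\supseteq[\varepsilon,1-\varepsilon]$, while $\mathcal I_r(\Psi;P)\subseteq[0,\varepsilon)$ for $r\le\log p/(6\log(e/\varepsilon))$.*

*Proof.* Let $m=p/2=|\mathbf X|=|\mathbf Y|$. Take the $X_i$ independent with $P(X_i=x_i)=\varepsilon^{1/m}$. Given $\mathbf X$, take the $Y_j$ independent with
$$P(Y_j=y_j\mid\mathbf X)=\begin{cases}\exp(-(\log p)/m)&\text{if }\mathbf X=\mathbf x,\\ \exp(-(\log p)^2/m)&\text{otherwise.}\end{cases}$$
Then $P(\mathbf x)=\varepsilon$ and $q=\varepsilon/p$, so (1) gives the first claim. For large $p$, we have $h\le(\log p)^2/m$.

Suppose that $M\in\mathbb M_r$ has $P_M=P$ and $\Psi(M)\ge\varepsilon$. Fix a topological order of $M$ and put $k=\lceil m/\log p\rceil$. Let $G$ be the event that the first $k$ variables of $\mathbf Y$ in this order take their reference values. Then
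$$P(\mathbf X=\mathbf x,\,G)\ge\varepsilon e^{-2},\qquad P(\mathbf X\ne\mathbf x,\,G)\le1/p.$$

Let $\mathbf X'$ consist of the variables in $\mathbf X$ that precede the $k$th variable of $\mathbf Y$, and put $A=\mathbf X'\cup\mathbf Y$. On $\{\mathbf X=\mathbf x\}\cap G$ there is no failure in $\mathbf X'$. Thus (2) gives $R_{\mathbf X'}\le r\log(e^2/\varepsilon)$. Since $\Psi(M)\ge\varepsilon$, it also gives $R_{\mathbf Y}\le r\log(1/\varepsilon)$. Hence
$$R_A\le2r\log(e/\varepsilon)\le\tfrac13\log p.$$

If the first deviation occurs outside $A$, then $\mathbf X\ne\mathbf x$ and $G$ holds. Therefore $1-\sum_{i\in A}a_i\le q+1/p\le2/p$. Lemma 2 now implies
$$p^{-1/3}\le\frac2p+O\Big(\frac{(\log p)^3}{\sqrt p}\Big),$$
which is false for large $p$. ∎

**Proposition 1 restated.** *If $P$ is strictly positive and $u\in\mathcal I_r(\Psi;P)$, then $|\mathbf X||\mathbf Y|\log4\le(r-1)p\log(1/a)$.*

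*Proof.* Let $M$ attain $u$. We may take its latent variables to be finite. By Lemma 1,
$$\Psi(M)-q=\Pr(\text{first failure in }\mathbf X,\ \text{none in }\mathbf Y)\le P(\text{first deviation in }\mathbf X)\le P(\mathbf X\ne\mathbf x).$$
Both inequalities must be equalities. As $P$ is strictly positive, the second equality forces all of $\mathbf X$ to precede $\mathbf Y$. The first then gives $\Pr(E_i\cap E_j)=0$ for all $i\in\mathbf X$ and $j\in\mathbf Y$.

These two events are independent given their shared latent variables. So the laws of the shared variables given $E_i$ and given $E_j$ have disjoint supports. If these supports have unconditional probabilities $s$ and $s'$, then $s+s'\le1$ and
$$D_{ij}+D_{ji}\ge\log\frac1{ss'}\ge\log4.$$
Sum over these pairs and apply (7), using $e_i\ge a_i\ge a$. ∎

**Corollary 2 restated.** *Let $\Pi$ be a prior on $\mathbb M_r$, with $P$ in the support of the induced law of $P_M$. Almost surely, every weak limit of the posterior of $Q\in\{R,\Psi\}$ is supported on the compact set $\mathcal I_r(Q;P)$.*

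*Proof.* After merging latent variables with the same children, there are finitely many diagrams. Each has finitely many choices of canonical structural functions. For each choice, $(P_M,Q(M))$ is a polynomial function on a product of simplices. Hence $\{(P_M,Q(M)):M\in\mathbb M_r\}$ is compact, and so is its section $\mathcal I_r(Q;P)$.

Let $O$ be an open set containing this section. By compactness, $Q(M)\in O$ whenever $P_M$ is close enough to $P$. Posterior consistency gives $\Pi(Q\in O\mid\mathcal D_n)\to1$ almost surely. Apply this to the $1/k$-neighbourhoods of $\mathcal I_r(Q;P)$ for $k=1,2,\dots$ ∎
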